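\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Tr}{Tr}

\title[On the sharpness of the $q$-ary McEliece bound]{On the sharpness of the $q$-ary McEliece bound over arbitrary alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boyvalenkov, Danev and Stoyanova refined the third Levenshtein bound and deduced a $q$-ary McEliece bound: for fixed $q$ and $\varepsilon>0$, a code of length $n$ and minimum distance $((q-1)n-\sigma)/q$ has $O(n\sigma)$ words if $1\le\sigma\le(1-\varepsilon)\sqrt{(q-1)n}$. We construct codes which limit any further improvement. For every fixed $q\ge2$, prime power or not, and every large $n$, the order $n\sigma$ is attained whenever $C_qn^{1/3}\le\sigma\le\sqrt{(q-1)n}$. Moreover, there are codes with $n^2/\log^4n$ words and $\sigma\le(1+o(1))\sqrt{(q-1)n}$. This determines the largest minimum distance of a code with $M$ words up to $o(\sqrt n)$, provided that $M/n^{3/2}\to\infty$ and $M\le n^2/\log^4n$.
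\end{abstract}

\maketitle

\section{Introduction}

Fix an integer $q\ge2$ and denote by $H(n,q)$ the set $\Z_q^n$ with the Hamming distance $d(x,y)$. We put $N:=(q-1)n$ and replace distances by the products
\[
[x,y]:=N-q\,d(x,y).
\]
For a code $C\subset H(n,q)$ of minimum distance $d$, the largest product of two distinct words is $\sigma(C):=N-qd$. Thus $\sigma(C)\le0$ is the Plotkin range. We study the two functions
\[
M_q(n,\sigma):=\max\{|C|:\sigma(C)\le\sigma\},\qquad
\sigma_q(n,M):=\min\{\sigma(C):|C|\ge M\}.
\]
Constants, including those implied by $O$ and $\asymp$, may depend on $q$.

Boyvalenkov, Danev and Stoyanova \cite{BDS} refined the Levenshtein bounds \cite{Lev} by using the integrality of distances. In degree three they obtained a $q$-ary version \cite[Theorem 4.4 and Corollary 4.6]{BDS} of a binary bound of McEliece \cite[Chapter 17, Theorem 38]{MWS}. Its leading term is
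\begin{equation}\label{mce}
M_q(n,\sigma)\le(1+o(1))\frac{N\sigma}{1-\sigma^2/N}
\end{equation}
for $\sigma\to\infty$, $\sigma\le(1-\varepsilon)\sqrt N$ and fixed $\varepsilon>0$. We ask whether the order $n\sigma$ in \eqref{mce} can be lowered, and whether the pole at $\sigma=\sqrt N$ can be moved.

For small $\sigma$ the order can be lowered. Balla \cite{Bal}, settling a conjecture of Tiet\"av\"ainen \cite{Tie}, proved that
\begin{equation}\label{balla}
M_q(n,\sigma)\le(2+o(1))N\quad\text{if }0\le\sigma=o(n^{1/3}).
\end{equation}
In the other direction, the binary codes of Sidelnikov \cite{Sid} have order $n\sigma$ words at $\sigma\sim n^{1/3}$, and the Kerdock codes \cite{Ker} have $n^2$ words at $\sigma=\sqrt n$. Further constructions with $\sigma$ of order at least $\sqrt n$ are given in \cite{Kas,PMP,KUS}.

All these codes need a prime power alphabet, and their lengths are tied to powers of its characteristic. The usual devices remove neither restriction. Random codes of the sizes in question have $\sigma$ of order $\sqrt{n\log n}$. Multiplicative characters exist for every $q$, but Weil's estimate for them only gives multiples of $(q-1)\sqrt n$, which is outside the range of \eqref{mce}. Finally, each appended or deleted coordinate may increase $\sigma$ by a constant, while the gaps between the available lengths can be of order $n$.

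We answer both questions for every fixed $q\ge2$ and all large $n$. First, there are constants $c_q,C_q>0$ such that
\[
M_q(n,\sigma)\ge c_q\,n\sigma\quad\text{whenever}\quad C_qn^{1/3}\le\sigma\le\sqrt N
\]
(Theorem \ref{order}). So in this range, away from the pole, \eqref{mce} can be improved by a bounded factor at most, and the exponent $1/3$ in \eqref{balla} is best possible for all alphabets and lengths. Second, there are codes with $n^2/\log^4n$ words and $\sigma\le(1+o(1))\sqrt N$ (Theorem \ref{pole}), so the pole is in the right place. It follows that the largest minimum distance of a $q$-ary code with $M$ words is
\[
\frac{q-1}{q}\,n-\Bigl(\frac{\sqrt{q-1}}{q}+o(1)\Bigr)\sqrt n
\quad\text{if }\ \frac{M}{n^{3/2}}\to\infty,\ \ M\le\frac{n^2}{\log^4n}.
\]
When $q$ is not a prime power, we know of no earlier form of either result, even along a sequence of lengths.

Our outer codes are classical ones, defined by quadratic functions. The new ingredients are two inner codes. One has adjustable length and a product function that is bounded below (Lemma \ref{inner}). The other lets us pass from any large alphabet to any fixed one (Theorem \ref{transfer}).

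Section 2 collects the tools. Section 3 describes the outer code and what it requires of an inner code. The order of magnitude is settled in Section 4, where we also give a bound with an explicit constant. Section 5 treats the pole. In Section 6 we tabulate the results and say what remains open.

\section{Preliminaries}

\subsection{The third Levenshtein bound}

Let $\sigma=N-qd$ with $d$ an integer. The parameter used in \cite{BDS} is $j=\sigma-q+2$. In our notation the third Levenshtein bound \cite{Lev} reads
\begin{equation}\label{L3}
M_q(n,\sigma)\le L_3:=\frac{(N-\sigma)\bigl(N(\sigma+2)+j\bigr)}{N-\sigma j}
\end{equation}
for $0\le j<\frac12\bigl(\sqrt{q^2+4(q-1)(n-2)}-q\bigr)$. The refinement in \cite{BDS} lies between $M_q(n,\sigma)$ and $L_3$, so it is enough to compare our codes with $L_3$.

\subsection{Words with blanks}

A \emph{partial word} has entries in $\Z_q\cup\{*\}$. We call $*$ a \emph{blank} and set $*+t=*$ for $t\in\Z_q$. Let $\delta(a)$ be $1$ if $a=0$ and $0$ otherwise. For two entries we define
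\[
[a,b]:=q\,\delta(a-b)-1\quad(a,b\in\Z_q),\qquad [a,*]=[*,a]=[*,*]:=0.
\]
The product of two partial words is the sum of the products of their entries. For words without blanks this agrees with the definition in Section 1. We write $x+t$ for the result of adding $t$ to all entries of $x$. Note that $\sum_{t\in\Z_q}[t,b]=0$ for every entry $b$.

Let $x,z$ be partial words of length $\nu$ such that $z$ is blank wherever $x$ is not. Define a partial word $x\vee z$ of length $q\nu$, with coordinates $(i,t)$, $t\in\Z_q$, by
\[
(x\vee z)_{i,t}:=\begin{cases}x_i+t,&x_i\ne*,\\ z_i,&x_i=*.\end{cases}
\]

\begin{lemma}\label{merge}
We have $[x\vee z,x'\vee z']=q\bigl([x,x']+[z,z']\bigr)$.
\end{lemma}

\begin{proof}
Fix $i$ and sum over $t$. If neither of $x_i,x_i'$ is blank, both sides receive $q[x_i,x_i']$. If both are blank, both sides receive $q[z_i,z_i']$. If exactly one is blank, both sides receive $0$.
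\end{proof}

For a finite field $F$ of order $\ell\equiv1\pmod q$, fix a surjective homomorphism $\ind\colon F^*\to\Z_q$ and put $\ind0:=*$. For $a\in F$ let
\[
w(a):=(\ind(a+v))_{v\in F},\qquad \hat w(a):=(w(a),0).
\]
These are rows of the well-known generalized conference matrices.

\begin{lemma}\label{cyc}
For $a,a'\in F$ and $b,b'\in\Z_q$ we have
\begin{align*}
[\hat w(a)+b,\hat w(a')+b']&=\ell\,\delta(a-a')\,[b,b'],\\
[w(a),w(a')]&=(q-1)\bigl(\ell\,\delta(a-a')-1\bigr).
\end{align*}
\end{lemma}

\begin{proof}
The first formula holds for $a=a'$, since $\hat w(a)$ has $\ell$ non-blank entries. For $a\ne a'$ the quotient $(a+v)/(a'+v)$, $v\ne-a,-a'$, runs once over $F^*\setminus\{1\}$, and the last coordinate supplies the missing difference $\ind1=0$. Hence all differences occur equally often and the product is $0$. Deleting the last coordinate gives the second formula.
\end{proof}

\subsection{Characters and primes}

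We use three known facts.

\smallskip
(W) \emph{Let $F$ have odd order $\ell$, let $\chi$ be a non-trivial multiplicative character and $\psi$ any additive character. If $p\ne p'$ are monic irreducible quintics and $\deg f\le2$, then}
\[
\Bigl|\sum_{v\in F}\chi\bigl(p(v)/p'(v)\bigr)\psi(f(v))\Bigr|\le11\sqrt\ell .
\]
This is Weil's estimate; see \cite[Chapter II, Theorems 2C$'$ and 2G]{Sch}.

(P1) \emph{For large $x$ the interval $[x-x^{2/3},x]$ contains a prime congruent to $1$ modulo $q$.} A stronger statement is proved in \cite{BHP}.

(P2) \emph{Every large integer $X$ is a sum of three integers $x_1,x_2,x_3\ge X/4$ such that all $2qx_i+1$ are prime.} This is Vinogradov's theorem for a fixed progression. It is contained in \cite[Corollary 1.7]{GT}: the system has complexity one, and its local factor at a prime $p$ exceeds $1$ if $p\mid2q$ and is at least $1-(p-1)^{-2}$ otherwise.

\smallskip
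From now on $P$ is the least prime with $P\equiv1\pmod{2q}$ and $P\ge7$. A field of order $\ell\ge7$ has $(\ell^5-\ell)/5\ge\ell^4$ monic irreducible quintics. With $\chi(v):=\exp(2\pi i\ind(v)/q)$ we have
\begin{equation}\label{char}
[\ind v,\ind v']=\sum_{k=1}^{q-1}\chi^k(v/v')\qquad(v,v'\ne0).
\end{equation}

\begin{lemma}\label{pad}
For all $t\ge0$ and $M\ge1$ there is a list of $M$ words of $H(t,q)$, not necessarily distinct, whose pairwise products are at most $O(\sqrt t+M^{1/4})$.
\end{lemma}

\begin{proof}
Split the coordinates into blocks according to the base $P$ expansion of $t$. On a block of length $\ell=P^s\ge\max\{P,M^{1/4}\}$ use the words $(\ind p(v))_{v\in\F_\ell}$ for $M$ distinct monic irreducible quintics $p$. They have no blanks, and their products are at most $11(q-1)\sqrt\ell$ by \eqref{char} and (W). These blocks contribute $O(\sqrt t)$ in total. The other blocks have total length $O(M^{1/4})$, and we fill them with zeros.
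\end{proof}

Words $h(1),\dots,h(m)\in H(L,q)$ form a \emph{difference matrix} if
\[
[h(a)+b,h(a')+b']=0\quad\text{for all }a\ne a'\text{ and }b,b'\in\Z_q;
\]
see \cite{Jun} for their theory. The use of sums of primes in the next lemma follows an idea of de Launey \cite{dL}.

\begin{lemma}\label{diff}
There is a constant $C_1$, divisible by $2q^2$, such that a difference matrix with $m$ rows and $L$ columns exists whenever $L\ge C_1m$ and $2q^2\mid L$.
\end{lemma}

\begin{proof}
Let $\ell\equiv1\pmod q$ be prime. Let $z(a)$ have the entry $0$ at the blank of $\hat w(a)$ and blanks elsewhere. By Lemmas \ref{merge} and \ref{cyc}, the words $\hat w(a)\vee z(a)$ form a difference matrix with $\ell$ rows and $q(\ell+1)$ columns.

Write $L=2q^2(X+3)$, split $X$ into $q$ nearly equal integers, and apply (P2) to each of them. If $C_1$ is large, we obtain $3q$ primes $\ell_i=2qx_i+1\ge m$ with $\sum x_i=X$. Then $\sum q(\ell_i+1)=L$. Keep $m$ rows of each of the corresponding matrices and place them side by side.
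\end{proof}

\section{The outer code -- paraboloids over a quotient alphabet}

Let $Q$ be a prime power and $\Phi$ an anisotropic quadratic form on $\F_Q^2$. For $\alpha\in\F_Q$ and $\beta\in\F_Q^2$ put
\[
f_{\alpha,\beta}(v):=\alpha\Phi(v)+\beta_1v_1+\beta_2v_2 .
\]
Such a function may take one value much less often than the average, but for $(\alpha,\beta)\ne0$ it takes no value much more often. This familiar asymmetry has the following consequence.

\begin{lemma}\label{outer}
Let $\pi$ be a homomorphism of $(\F_Q,+)$ onto a group $G$, and let $\kappa\colon G\to\mathbb R$ satisfy $\sum_g\kappa(g)=0$ and $\kappa\ge-B$. If $(\alpha,\beta)\ne0$, then for every $g\in G$
\[
\sum_{v\in\F_Q^2}\kappa\bigl(\pi(f_{\alpha,\beta}(v))+g\bigr)\le BQ .
\]
\end{lemma}

\begin{proof}
Note that $B\ge0$. If $\alpha=0$, then $f_{\alpha,\beta}$ takes all values equally often and the sum is $0$. If $\alpha\ne0$, then $f_{\alpha,\beta}(v)=\alpha\Phi(v-v_0)+\eta$ for some $v_0$ and $\eta$. This function takes the value $\eta$ once and every other value $Q+1$ times. So the sum equals $-Q\kappa(\pi(\eta)+g)$.
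\end{proof}

We shall take for $\kappa(g-g')$ the product of the words with indices $g,g'$ of an inner code. For prime powers and special lengths the simplex code serves.

\begin{example}\label{pp}
Let $q$ be a prime power, and let $r,Q$ be powers of $q$ with $3\le r\le Q$. The $q$-ary simplex code has words $S_r(g)$, $g\in\F_r$, of length $(r-1)/(q-1)$, with products $r\delta(g-g')-1$. For $(\alpha,\beta,g)\in\F_Q^3\times\F_r$, concatenate $S_Q(\alpha)$ and all $S_r(\pi(f_{\alpha,\beta}(v))+g)$, $v\in\F_Q^2$. The first block contributes $-1$ to a product if the two values of $\alpha$ differ, and $Q-1$ otherwise. In these two cases the other blocks contribute at most $Q$ and at most $0$, respectively. We obtain $rQ^3$ words with
\[
N=(r-1)Q^2+Q-1,\qquad\sigma=Q-1 .
\]
For $q=2$ and $r=Q$ these are Sidelnikov's parameters. Substitution in \eqref{L3} gives, as $Q\to\infty$,
\[
L_3=rQ^3+\frac{Q^3}{r-2}+N+O(Q^2).
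\]
So \eqref{mce} is asymptotically exact at these parameters when $r\to\infty$.
\end{example}

In general there are two obstacles. The condition $\sum\kappa=0$ asks that every coordinate of the inner code contain all $q$ symbols equally often. Since $|G|$ is a prime power, this forces blanks when $q$ is not one, and the blanks must be filled later at a cost of $O(Q)$. Next, Lemma \ref{pad} supplies only $O(Q^2)$ additional coordinates at that cost. We must therefore be able to prescribe the length of the inner code up to a bounded error.

\section{The order of magnitude in the range of $L_3$}

\subsection{Inner codes of adjustable length}

We begin with two arrays of bounded size. They have different lengths, but the same numbers of common blanks.

\begin{lemma}\label{gadget}
There are lists $\Gamma_1,\Gamma_2$ of maps $\F_P\to\Z_q\cup\{*\}$ with $|\Gamma_1|>|\Gamma_2|$, numbers $\lambda_1,\lambda_2\ge0$ and a function $E$ on $\F_P$ such that, for $i=1,2$ and all $b,b'\in\F_P$,
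\begin{gather*}
\sum_{\gamma\in\Gamma_i}[\gamma(b),\gamma(b')]=\lambda_i\bigl(P\delta(b-b')-1\bigr),\\
\#\{\gamma\in\Gamma_i:\gamma(b)=\gamma(b')=*\}=E(b-b').
\end{gather*}
\end{lemma}

\begin{proof}
For $e\in\{1,q+1,2q+1\}$ choose a map $\gamma_e$ which has $e$ blanks and takes each symbol $(P-e)/q$ times. Let $\Gamma(e)$ be the list of the $P(P-1)$ maps $b\mapsto\gamma_e(sb+t)$, $s\ne0$. The affine group is sharply $2$-transitive. Hence the first formula holds for $\Gamma(e)$ with the factor $(q-1)(P-e)$. The number of common blanks is $(P-1)e$ if $b=b'$, and $e(e-1)$ otherwise.

Since a Vandermonde matrix is invertible, there are integers $n_e$ with
\[
\sum n_e>0,\qquad\sum n_ee=\sum n_ee^2=0 .
\]
Form $\Gamma_1$ from $n_e$ copies of $\Gamma(e)$ for each positive $n_e$, and $\Gamma_2$ from $-n_e$ copies for each negative $n_e$.
\end{proof}

\begin{lemma}\label{inner}
There are constants $C_2,C_3\ge1$ with the following property. Let $m\ge P$ be a power of $P$, let $G=\F_m\times\F_P$, and let $\nu$ be real with $C_2m\le\nu<C_2Pm$. Then there are partial words $y(g)$, $g\in G$, of a common length in $(\nu-C_3,\nu]$, such that:

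{\rm(a)} $[y(g),y(g')]=\kappa(g-g')$, where $\sum_g\kappa(g)=0$, $\kappa\ge-C_3$, and $\kappa(a,0)\le0$ for $a\ne0$;

{\rm(b)} $y(g)$ and $y(g')$ have $\omega(g-g')$ common blanks, where $\sum_g\omega(g)\le C_3$.
\end{lemma}

\begin{proof}
Put
\begin{gather*}
K=3C_1,\qquad\lambda=\max\{\lambda_1,\lambda_2\},\qquad A=qC_1(|\Gamma_1|+2|\Gamma_2|),\\
C_2=A+\lceil2qK\lambda\rceil,\qquad W=\lfloor\nu/m\rfloor-A .
\end{gather*}
Then $2qK\lambda\le W\le C_2P$. Let $U$ be a set of size $Km$, and let $\varphi\colon U\to\F_m$ take every value $K$ times. Split $U$ into parts $U_1,U_2$ whose sizes $u_1,u_2$ are multiples of $2q^2$ in $[C_1m,2C_1m]$. We fix $u_1$ at the end. By Lemma \ref{diff} there are words $h(a)\in\Z_q^U$, $a\in\F_m$, whose restrictions to $U_1$ and to $U_2$ are difference matrices.

On the coordinates $(u,\gamma)$ with $u\in U_i$, $\gamma\in\Gamma_i$, $i=1,2$, define
\[
x(a,b)_{u,\gamma}=h(a)_u+\gamma(b),\qquad
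z(a,b)_{u,\gamma}=\begin{cases}\ind(a+\varphi(u)),&\gamma(b)=*,\\ *,&\gamma(b)\ne*.\end{cases}
\]
Let $y(a,b)$ be $x(a,b)\vee z(a,b)$ followed by $W$ copies of $w(a)$.

Put $\Lambda=u_1\lambda_1+u_2\lambda_2\le Km\lambda$. The difference property and Lemma \ref{gadget} give
\[
[x(a,b),x(a',b')]=\Lambda\,\delta(a-a')\bigl(P\delta(b-b')-1\bigr).
\]
Because $E$ is the same for both lists, every $u\in U$ enters the product of the words $z$ exactly $E(b-b')$ times. By Lemma \ref{cyc},
\[
[z(a,b),z(a',b')]=E(b-b')\,K(q-1)\bigl(m\delta(a-a')-1\bigr).
\]
Lemma \ref{merge} now yields
\[
\kappa(a,b)=q\Lambda\,\delta(a)\bigl(P\delta(b)-1\bigr)+(q-1)\bigl(qKE(b)+W\bigr)\bigl(m\delta(a)-1\bigr).
\]
Both terms sum to zero over $G$. For $a\ne0$ the value is non-positive and bounded. For $a=0$ it is at least $-qKm\lambda+W(m-1)\ge0$. This proves (a).

A coordinate $(u,\gamma,t)$ of $y(a,b)$ is blank exactly when $\gamma(b)=*$ and $\varphi(u)=-a$. Including the copies of $w(a)$, we find $\omega(a,b)=\delta(a)(qKE(b)+W)$. This proves (b).

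The length of $y(g)$ is $q(u_1|\Gamma_1|+u_2|\Gamma_2|)+Wm$. For $u_1=C_1m$ it equals $(A+W)m\in(\nu-m,\nu]$. As $u_1$ increases to $2C_1m$, the length grows by at least $m$, in steps of $2q^3(|\Gamma_1|-|\Gamma_2|)$. Take the largest $u_1$ for which it does not exceed $\nu$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{order}
For every $q\ge2$ there are constants $c_q,C_q>0$ such that
\[
M_q(n,\sigma)\ge c_q\,n\sigma
\]
for all $n$ and all real $\sigma$ with $C_qn^{1/3}\le\sigma\le\sqrt{(q-1)n}$.
\end{theorem}

\begin{proof}
Let $C_4\ge q\sqrt{C_2P}$ be a constant to be fixed below, and put $C_q=P^{4/3}C_4$. Choose powers $Q$ and $m$ of $P$ with
\[
\frac{\sigma}{PC_4}<Q\le\frac{\sigma}{C_4},\qquad C_2m\le\nu<C_2Pm,\quad\text{where }\nu:=\frac{n}{qQ^2}.
\]
The upper bound on $\sigma$ gives $\nu\ge C_4^2/q^2\ge C_2P$, so $m\ge P$. The lower bound gives $Q^3\ge Pn$, so $Pm\le Q$. Thus Lemma \ref{inner} applies, and there is a homomorphism $\pi$ of $\F_Q$ onto $G$. We take $\Phi(v)=v_1^2-\theta v_2^2$ with a non-square $\theta$.

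The codewords will be indexed by $I=\F_Q^3\times\F_m$. Since $|I|\le Q^4$, we can assign to the indices $i\in I$ distinct monic irreducible quintics $p_i$ over $\F_Q$. For $i=(\alpha,\beta,a)$ let $X_i$ be the concatenation of the blocks
\[
y\bigl(\pi(f_{\alpha,\beta}(v))+(a,0)\bigr),\qquad v\in\F_Q^2 .
\]
Let $Z_i$ have the symbol $\ind\bigl(p_i(v_1)p_i(v_2)\bigr)$ at every blank of $X_i$ in the block $v$, and blanks elsewhere. Then $X_i\vee Z_i$ has no blanks.

Let $i\ne i'$, and write $i-i'=(\alpha,\beta,a)$ and $f=f_{\alpha,\beta}$. We have
\[
[X_i,X_{i'}]=\sum_v\kappa\bigl(\pi(f(v))+(a,0)\bigr)\le C_3Q .
\]
This follows from Lemma \ref{outer} if $(\alpha,\beta)\ne0$. Otherwise $a\ne0$ and every term is non-positive.

With $\rho=p_i/p_{i'}$, formula \eqref{char} gives
\[
[Z_i,Z_{i'}]=\sum_{k=1}^{q-1}\sum_v\omega\bigl(\pi(f(v))+(a,0)\bigr)\,\chi^k(\rho(v_1))\,\chi^k(\rho(v_2)).
\]
Expand $\omega$ in the characters of $G$. Each coefficient has modulus at most $\sum_g\omega(g)/|G|$, so the moduli add up to at most $C_3$. A character of $G$ composed with $\pi$ is an additive character of $\F_Q$. Also $f(v)=f_1(v_1)+f_2(v_2)$ with $\deg f_1,\deg f_2\le2$. Hence, for each character and each $k$, the sum over $v$ factors into two sums covered by (W). Therefore
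\[
[Z_i,Z_{i'}]\le121(q-1)C_3Q .
\]

By Lemma \ref{merge}, the words $X_i\vee Z_i$ have pairwise products at most $O(Q)$. Their length lies in $(n-qC_3Q^2,n]$. Extend them to length $n$ by Lemma \ref{pad}. As $|I|\le Q^4$, the products are then at most $C_5Q$, where $C_5$ does not depend on $C_4$. We choose $C_4\ge C_5$. Now the products are at most $\sigma<N$, so the words are distinct. Their number is
\[
mQ^3>\frac{nQ}{qC_2P}>\frac{n\sigma}{qC_2C_4P^2}.\qedhere
\]
\end{proof}

\begin{corollary}\label{allM}
For fixed $q\ge2$, large $n$ and $3(q-1)n\le M\le n^2$ we have
\[
\sigma_q(n,M)\asymp\min\Bigl\{\sqrt n,\ \max\bigl\{n^{1/3},M/n\bigr\}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Lemma \ref{pad} with $t=n$ gives $\sigma_q(n,M)=O(\sqrt n)$. Put $\sigma=\max\{C_qn^{1/3},M/(c_qn)\}$. If $\sigma\le\sqrt N$, then Theorem \ref{order} gives $\sigma_q(n,M)\le\sigma$. This proves the upper bound.

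By \eqref{balla}, $\sigma_q(n,M)$ is at least a constant multiple of $n^{1/3}$. By \eqref{L3}, either $\sigma_q(n,M)>\sqrt N/2$ or $M=O(n\,\sigma_q(n,M))$.
\end{proof}

\subsection{An explicit constant}

The constant $c_q$ above is very small. At one value of $\sigma/\sqrt n$, a multiplicative counterpart of Lemma \ref{outer} does much better.

\begin{theorem}\label{ovoid}
For fixed $q\ge2$ and $c>2$ we have $M_q(n,c\sqrt n)\ge(q-o(1))n^{3/2}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By (P1) there is a prime $Q\equiv1\pmod q$ with $Q^2+1\le n$ and $Q\sim\sqrt n$. Let $\mathcal O$ consist of representatives of the $Q^2+1$ points of an elliptic quadric in $PG(3,Q)$. A tangent plane contains one of these points, and any other plane contains $Q+1$. A line contains $i\le2$ of them and lies in $2-i$ tangent planes.

Choose a linear form $\xi$ for every plane, and take the partial words $(\ind\xi(v))_{v\in\mathcal O}+b$, $b\in\Z_q$. There are more than $qQ^3$ of them. Two words with the same plane have a negative product.

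Let $\xi,\xi'$ define different planes, whose common line contains $i$ points of the quadric. For $s\in\F_Q^*$, the number of $v\in\mathcal O$ with $\xi(v)=s\xi'(v)\ne0$ is $Q+1-i$, less $Q$ if the plane $\xi=s\xi'$ is tangent. Since $\sum_s[\ind s+b,b']=0$, the product equals
\[
-Q\sum_{s:\ \xi=s\xi'\text{ tangent}}[\ind s+b,b']\le2Q .
\]

Fill all blanks independently and uniformly at random. This adds to each product at most $2Q+2$ independent bounded terms of mean zero. By Hoeffding's inequality and the union bound, for some filling every product grows by at most $O(\sqrt{Q\log Q})$. Extension to length $n$ by Lemma \ref{pad} costs a further $o(\sqrt n)$.
\end{proof}

For $q\ge6$, values of $c$ slightly above $2$ are in the range of \eqref{mce}, which there equals $(1+o(1))\,c(q-1)^2n^{3/2}/(q-1-c^2)$. As $c$ decreases to $2$, the ratio of the two leading constants tends to $2(q-1)^2/(q(q-5))=2+O(1/q)$.

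\section{The end of the range of $L_3$}

\subsection{Changing the alphabet}

In Lemma \ref{inner} we allowed the length to be a constant multiple of $|G|$. To reach the exact constant $\sqrt{q-1}$ we need an inner code with $R$ words and length $(1+o(1))R/(q-1)$, as the simplex code has. In return we can tolerate larger errors, provided they are small in mean square. We arrange the words of Lemma \ref{cyc} in levels, as in the classical recursion for orthogonal arrays \cite{AK,BB}.

\begin{lemma}\label{levels}
For every large integer $R$ there are $R$ partial words $y_1,\dots,y_R$ of length $\nu$, where $(q-1)\nu=R+O(R^{2/3})$, such that:

{\rm(a)} at most $\sqrt R$ of the words are entirely blank, and each of the others has $O(\log R)$ blanks and the same product $T=R+O(R^{2/3})$ with itself;

{\rm(b)} $\sum_{s,s'}[y_s,y_{s'}]=0$;

{\rm(c)} $\sum_{s\ne s'}[y_s,y_{s'}]^2=O(R^{5/2})$.
\end{lemma}

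\begin{proof}
Define $k$ by $q^k\le\sqrt R<q^{k+1}$, and put $m=\lfloor R/q^k\rfloor\asymp\sqrt R$ and $m_i=mq^{i-1}$ for $1\le i\le k$. By (P1) there are primes $\ell_i\equiv1\pmod q$ with $m_i\le\ell_i\le m_i+2m_i^{2/3}$. Choose injections
\[
\iota_i\colon\{1,\dots,m\}\times\Z_q^{i-1}\to\F_{\ell_i}.
\]
To $(a,b_1,\dots,b_k)\in\{1,\dots,m\}\times\Z_q^k$ assign the concatenation of the blocks
\[
\hat w\bigl(\iota_i(a,b_1,\dots,b_{i-1})\bigr)+b_i,\qquad i=1,\dots,k .
\]
Add $R-mq^k<\sqrt R$ entirely blank words.

We have $\nu=\sum(\ell_i+1)$, $T=(q-1)\sum\ell_i$ and $(q-1)\sum m_i=mq^k-m$. This gives the estimate for $\nu$ and (a). Varying $b_i$ shows that every coordinate of block $i$ contains all symbols equally often, which gives (b).

By Lemma \ref{cyc}, two words with different $a$ have product $0$. If their indices first differ in $b_i$, the product is
\[
(q-1)\sum_{l<i}\ell_l-\ell_i=-m+O(m_i^{2/3}).
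\]
For a given word, fewer than $R/m_i$ words are of this kind. So the sum in (c) is at most
\[
R^2\sum_iO\bigl(m^2/m_i+m_i^{1/3}\bigr)=O\bigl(R^2(m+R^{1/3})\bigr).\qedhere
\]
\end{proof}

We now concatenate, with an independent random labelling of the inner code in each position. Such randomization is a standard device; compare \cite{Tho}. For an $R$-ary code, $\sigma(C)$ is defined with $R$ in place of $q$.

\begin{theorem}\label{transfer}
Fix $q\ge2$. Let $R$ be large and $\nu$ as in Lemma \ref{levels}. Let $C\subset H(n',R)$ have $M\ge2$ words and $\sigma(C)\le\sigma'$, where $0\le\sigma'\le n'$. Then there is a list of $M$ words of $H(\nu n',q)$ whose pairwise products are at most
\[
\bigl(1+O(R^{-1/3})\bigr)\sigma'+O\bigl(R^{1/4}\sqrt{n'\log M}+R\log M\bigr).
\]
\end{theorem}

\begin{proof}
For each of the $n'$ positions choose, independently and uniformly, a bijection from the alphabet to the list $y_1,\dots,y_R$. Replace the symbols of all codewords accordingly. Then fill all blanks of all the resulting words independently and uniformly.

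Fix two codewords, and suppose that they agree in $a$ positions. Then $Ra-n'\le\sigma'$, so $a\le2n'/R$. The product of their images is a sum $\sum_pY_p$ of $n'$ independent variables with $|Y_p|\le(q-1)\nu=O(R)$.

Given the bijection at $p$, the variable $Y_p$ is a product $[y_s,y_{s'}]$ plus one term for each coordinate where $y_s$ or $y_{s'}$ is blank. These terms are independent, with mean $0$ and variance $q-1$. By Lemma \ref{levels}(a), their expected number is $O(\sqrt R)$.

Put $\tau=R^{-1}\sum_s[y_s,y_s]=R+O(R^{2/3})$. At a position of agreement, $s=s'$ is uniform. Here $[y_s,y_s]$ equals $T$, except with probability at most $R^{-1/2}$, when it is $0$. Thus $Y_p$ has mean $\tau$ and variance $O(R^{3/2})$. At any other position, $(s,s')$ is a uniform pair of distinct indices. By (b) and (c), $Y_p$ then has mean $-\tau/(R-1)$ and variance $O(\sqrt R)$.

Consequently $\sum_pY_p$ has mean
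\[
\frac{\tau}{R-1}(Ra-n')\le\bigl(1+O(R^{-1/3})\bigr)\sigma'
\]
and variance $O(aR^{3/2}+n'\sqrt R)=O(n'\sqrt R)$. By Bernstein's inequality, it exceeds its mean by more than a suitable constant times $R^{1/4}\sqrt{n'\log M}+R\log M$ with probability less than $M^{-2}$. The union bound over all pairs completes the proof.
\end{proof}

\subsection{Codes with almost $n^2$ words}

\begin{theorem}\label{pole}
For fixed $q\ge2$ and all large $n$ there is a code $C\subset H(n,q)$ with
\[
|C|\ge\frac{n^2}{\log^4n},\qquad\sigma(C)\le(1+o(1))\sqrt{(q-1)n}.
\]
\end{theorem}

\begin{proof}
Let $R$ be an odd prime and $e\ge2$ an even integer. Consider the $R$-ary code of length $n'=R^{e-1}$ formed by the functions
\[
v\mapsto\Tr(\alpha v^2+\beta v)+\eta,\qquad\alpha,\beta,v\in\F_{R^{e-1}},\quad\eta\in\F_R .
\]
For $\alpha\ne0$, the form $\Tr(\alpha v^2)$ is non-degenerate in an odd number of variables. After completing the square, we see from \cite[Theorem 6.27]{LN} that the function has at most $R^{e-2}+R^{e/2-1}$ zeros. A non-zero function with $\alpha=0$ has at most $R^{e-2}$ zeros. So this linear code has $M=R^{2e-1}$ words and satisfies the hypothesis of Theorem \ref{transfer} with $\sigma'=R^{e/2}$.

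Let $e$ be the largest even integer not exceeding $\log N/(3\log\log N)$, and put $X=N^{1/e}$. Then
\[
e\to\infty,\qquad X\sim\log^3N,\qquad eX^{-1/3}\to0 .
\]
By (P1) we can choose a prime $R\in[X-2X^{2/3},X-X^{2/3}]$. It satisfies
\[
N\bigl(1-2eX^{-1/3}\bigr)\le R^e\le N\exp\bigl(-eX^{-1/3}\bigr).
\]
The length $\nu n'$ in Theorem \ref{transfer} satisfies $(q-1)\nu n'=R^e(1+O(X^{-1/3}))$. Since $e\to\infty$, we have $\nu n'\le n$ for large $n$, and also $n-\nu n'=o(n)$. Further, $M\sim N^2/\log^3N$.

Theorem \ref{transfer} gives $M$ words with products at most
\[
(1+o(1))\sqrt N+O\bigl(R^{-1/4}\sqrt{N\log N}+R\log N\bigr)=(1+o(1))\sqrt N .
\]
Extension to length $n$ by Lemma \ref{pad} adds $O(\sqrt{n-\nu n'}+M^{1/4})=o(\sqrt N)$. The products are less than $N$, so the words are distinct.
\end{proof}

\begin{corollary}\label{exact}
Fix $q\ge2$. If $n\to\infty$, $M/n^{3/2}\to\infty$ and $M\le n^2/\log^4n$, then
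\[
\sigma_q(n,M)=(1+o(1))\sqrt{(q-1)n}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{pole}. For every fixed $\varepsilon>0$, the bound \eqref{L3} shows that a code with $\sigma(C)\le(1-\varepsilon)\sqrt N$ has $O(n^{3/2}/\varepsilon)$ words. This gives the lower bound.
\end{proof}

\section{Parameters of optimal codes}

The table lists what Corollaries \ref{allM} and \ref{exact} give for every fixed $q\ge2$ and all large $n$. The last column names the upper bound on the cardinality that our codes match.

\begin{center}
{\bf Table 1.} The least possible value of $(q-1)n-qd$ for codes with $M$ words.

\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Range of $M$ & $\sigma_q(n,M)$ & Bound\\ \hline
$3(q-1)n\le M\le n^{4/3}$ & $\asymp n^{1/3}$ & \eqref{balla}\\ \hline
$n^{4/3}\le M\le n^{3/2}$ & $\asymp M/n$ & \eqref{mce}\\ \hline
$n^{3/2}\le M\le n^2$ & $\asymp\sqrt n$ & \eqref{mce}\\ \hline
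$M/n^{3/2}\to\infty$, $M\le n^2/\log^4n$ & $\sim\sqrt{(q-1)n}$ & \eqref{mce}\\ \hline
\end{tabular}
\end{center}

\smallskip
Two questions remain open here. First, we do not know whether the constant in \eqref{mce} is attained when $q$ is not a prime power. Second, we have not determined the order of $M_q(n,\sigma)$ in the window $\sigma=(1+o(1))\sqrt N$. This window contains the range of the fourth bound \cite[Theorem 5.2]{BDS}, and the codes of Theorem \ref{pole} may miss that range by $o(\sqrt n)$. They do show that, for every $q$, no estimate $O(n^{2-\varepsilon})$ holds at $\sigma=c\sqrt n$ with fixed $\varepsilon>0$ and $c>\sqrt{q-1}$.

\end{document}
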